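# Inverse Singular Values Are the Optimal Weights for Nuclear Norm Regularization at the Interpolation Threshold

Claude

*Autonomous unpublished manuscript*

We ask which weights the weighted nuclear norm (WNN) should use in multivariate regression when the sample size is close to the number of predictors. Restricted strong convexity fails in this regime. We prove that every fixed point of the reweighting rule $\omega_j=1/(\widehat\sigma_j+\epsilon)$ nevertheless obeys an oracle inequality, with one ridge parameter for each unknown singular value. For Gaussian designs with no more responses than predictors, this gives the minimax rate simultaneously over all singular value profiles of rank at most half the sample size. For square designs and strong low-rank signals it gives the exact minimax risk, which is the noise level times the nuclear norm of the profile. The rule is essentially forced: a concave penalty whose weights depart from it by a factor $A^2$, in either direction, loses a factor $A$ in risk. SCAD, MCP, the rank penalty and all convex orthogonally invariant penalties are polynomially suboptimal.

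**KEYWORDS** Weighted nuclear norm, Iterative reweighting, Adaptive minimax estimation, Ridge regression

## 1 | INTRODUCTION

We study the estimation of $\Theta^\star\in\mathbb R^{d_1\times d_2}$ in the model

$$Y=X\Theta^\star+E,\tag{1}$$

where $X$ is $n\times d_1$ and $E$ is independent of $X$ with i.i.d. $\mathcal N(0,\sigma^2)$ entries. Put $p=\min(d_1,d_2)$. Suh, Lin and Huo, hereafter SLH, propose to minimize

$$\frac1{2n}\|Y-X\Theta\|_F^2+\lambda\sum_{j=1}^p\omega_j\sigma_j(\Theta)\tag{2}$$

by their algorithm WMVR-ADMM, to update the weights by

$$\omega_j\leftarrow\frac1{\sigma_j(\widehat\Theta)+\epsilon},\tag{3}$$

and to repeat until convergence.

Rule (3) is borrowed from Candès et al. (2008), and the theory of SLH does not single it out. Their error bound concerns global minimizers with $\omega_1>1/2$, and its proof uses $n\ge2d_1$. Yet their opening experiment succeeds with $n=d_1=250$, where the smallest eigenvalue of $X^\top X/n$ is of order $n^{-2}$. This suggests a question. *What is the best possible error when $n\approx d_1$, and which weights attain it?*

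A heuristic points to the answer. Along its $j$th right singular vector, a solution of (2) is a ridge estimator with parameter $\mu=\lambda\omega_j/\sigma_j(\widehat\Theta)$. When $n=d_1$, ridge regression estimates a vector of length $\theta\gg\sigma$ with squared error of order $\theta^2\sqrt\mu+\sigma^2/\sqrt\mu$. The best choice is $\mu=\sigma^2/\theta^2$, which is rule (3) with $\lambda=\sigma^2$. A proof has to deal with three difficulties: the directions and ridge parameters are estimated from the same data, the problem is non-convex, and the singular values may occupy arbitrarily many scales.

### 1.1 | Contributions

First, we prove a deterministic oracle inequality for every fixed point of (2)–(3) (Theorem 4). It needs neither global optimality nor gaps between singular values. The design may be singular, since curvature is required only on the leading column space of $\Theta^\star$.

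Second, we determine the minimax rate over the classes $\{\Theta:\sigma_l(\Theta)\le a_l\text{ for all }l\}$ under Gaussian design, when $d_2=O(d_1)$ and at most $n/2$ of the $a_l$ exceed the noise level. The fixed points attain this rate without knowing $a$, whether $n$ is below, at or above $d_1$ (Theorems 6 and 7). For strong low-rank signals and $n/d_1\to1$ they also attain the exact constant (Corollary 9).

Third, we show that other weights fail (Theorem 10). Take $n=d_1=d_2$, $\sigma=1$, and a rank-one signal of size $1\ll\theta\le\sqrt n/6$. The risks are as follows.

| Method | Risk |
|---|---|
| Minimax over rank one and norm at most $\theta$ | $(1+o(1))\theta$ |
| Any fixed point of (3), with $\lambda=1$, $\epsilon=10^{-3}$ | at most $(1+o(1))\theta$ |
| Any convex orthogonally invariant penalty, however tuned | at least $c\theta^{3/2}$ |
| A fixed penalty with inverse-square weights | at least $c\theta^{3/2}$ |
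| SCAD or MCP with fixed parameters, or a rank penalty | at least $c\theta^2$ |

The usual argument for non-convex penalties is that large signals should be left unshrunk (Fan and Li, 2001; Zhang, 2010). At $n=d_1$, such penalties do no better in order than the estimator $0$.

### 1.2 | Additional Related Literature

Frobenius error bounds for the nuclear norm (Negahban and Wainwright, 2011) and for non-convex penalties (Loh and Wainwright, 2015; Gui et al., 2016) rest on restricted strong convexity. Bunea et al. (2011), Giraud (2011) and Chen et al. (2013) allow singular designs, but they bound the prediction error $\|X(\widehat\Theta-\Theta^\star)\|_F$.

The closest earlier work is Dicker (2016), who proves that ridge regression is asymptotically minimax for a single response. Each summand of our benchmark (11) is his oracle ridge risk. When $d_1/n\to1$, his minimax theorem assumes bounded signal strength. Pathak et al. (2024) obtain sharp minimax rates for a vector in a known ellipsoid under general random designs. We treat many responses, with unknown directions and unknown, diverging signal strengths.

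Adaptive multivariate shrinkage goes back to Efron and Morris (1972) and Brown and Zidek (1980). Matsuda (2022) proves an oracle inequality for it in a sequence model. Mukherjee and Zhu (2011) combine a rank constraint with one ridge parameter. For $d_2=1$ and $\epsilon=0$, our fixed point equation is that of the iteration of Hoerl and Kennard (1976). The logarithmic penalty for matrices is due to Fazel et al. (2003). The reading of spectral penalties as data-dependent ridge penalties appears in Argyriou et al. (2008) and underlies the surrogate estimator of SLH.

### 1.3 | Organization

Section 2 describes the fixed points. Section 3 gives their statistical properties, Section 4 treats other penalties, and Section 5 lists open questions. The longer proofs are in the Appendix.

## 2 | FIXED POINTS OF THE REWEIGHTING SCHEME

We first fix notation. We then define fixed points and show that they include the estimator of SLH.

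### 2.1 | Notation

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. Put

$$S=X^\top X/n,\qquad B=X^\top Y/n,\qquad Q_t=(I+tS)^{-1},\qquad\tau^2=\sigma^2d_1/n,$$

and let $(s_i,e_i)$ be orthonormal eigenpairs of $S$. Write $B=S\Theta^\star+S^{1/2}\Xi$. After adding independent noise on $\ker S$, we may take $\Xi$ independent of $X$ with i.i.d. $\mathcal N(0,\sigma^2/n)$ entries.

Let $\Theta^\star=\sum_l\theta_lu_lv_l^\top$ be an ordered SVD, with $\theta_{p+1}=0$. Put $U_r=(u_1,\dots,u_r)$, $V_r=(v_1,\dots,v_r)$, $\xi_l=\Xi v_l$ and $H^\star=(\Theta^{\star\top}\Theta^\star)^{1/2}$. Let $P_0$ project onto $\ker\Theta^\star$. For an estimate $\widehat\Theta$, put

$$\Delta=\widehat\Theta-\Theta^\star,\qquad G=B-S\widehat\Theta,\qquad H=(\widehat\Theta^\top\widehat\Theta)^{1/2}.$$

The eigenvalues of $H$ are $h_1\ge\dots\ge h_{d_2}$, with orthonormal eigenvectors $\widehat v_j$. Constants $c,C>0$ are universal unless stated otherwise.

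We use two standard facts. The first is the inequality of Araki and Yamagami (1981):

$$\|H-H^\star\|_F\le\sqrt2\,\|\Delta\|_F.\tag{4}$$

The second concerns a standard Gaussian $m\times k$ matrix $Z$ and a fixed matrix $A\ne0$. By the Chevet–Gordon bounds and Gaussian concentration (see Davidson and Szarek, 2001), each of

$$\|AZ\|\le\|A\|_F+(\sqrt k+x)\|A\|,\qquad\sigma_k(Z)\ge\sqrt m-\sqrt k-x\tag{5}$$

fails with probability at most $e^{-x^2/2}$.

### 2.2 | Fixed Points as Ridge Estimators

Let $t(h)=h(h+\epsilon)/\lambda$ and $t_j=t(h_j)$. We call $\widehat\Theta$ a *fixed point* if

$$\widehat\Theta=G\,t(H)\qquad\text{and}\qquad\|G\|\le\lambda/\epsilon.\tag{6}$$

The equation $\widehat\Theta\widehat v_j=t_jG\widehat v_j$ gives $\widehat\Theta\widehat v_j=t_jQ_{t_j}B\widehat v_j$, and hence

$$\Delta\widehat v_j=-Q_{t_j}\Theta^\star\widehat v_j+t_jQ_{t_j}S^{1/2}\Xi\widehat v_j.\tag{7}$$

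**Lemma 1** *Let $\psi$ be concave and non-decreasing on $[0,\infty)$, with $\psi(0)=0$ and right derivative $w$ on $(0,\infty)$. Let $\widehat\Theta$ minimize*

$$F(\Theta)=\tfrac12\langle\Theta,S\Theta\rangle-\langle B,\Theta\rangle+\sum_k\psi(\sigma_k(\Theta)).\tag{8}$$

*If $h_j>0$ and $\mu=w(h_j)/h_j$, then $G\widehat v_j=\mu\widehat\Theta\widehat v_j$, and for all $z$,*

$$F(\widehat\Theta+z\widehat v_j^\top)\le F(\widehat\Theta)+\tfrac12z^\top(S+\mu I)z.$$

**Proof** The function $x\mapsto\psi(\sqrt x)$ is concave, and the eigenvalues of $\Theta^\top\Theta$ majorize its diagonal in the basis $(\widehat v_k)$. Thus $\sum_k\psi(\sigma_k(\Theta))\le\sum_k\psi(\|\Theta\widehat v_k\|)$, with equality at $\widehat\Theta$. Also $\psi(y)-\psi(h_j)\le w(h_j)(y-h_j)\le\mu(y^2-h_j^2)/2$. Therefore

$$0\le F(\widehat\Theta+z\widehat v_j^\top)-F(\widehat\Theta)\le z^\top(\mu\widehat\Theta-G)\widehat v_j+\tfrac12z^\top(S+\mu I)z.$$

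Since $z$ is arbitrary, the linear term vanishes. □

**Proposition 2** *If the scheme (2)–(3) converges, each iterate being a limit of WMVR-ADMM, then its limit is a fixed point. Every minimizer of (8) with $\psi(h)=\lambda\log(1+h/\epsilon)$ is also a fixed point. In particular, fixed points exist.*

**Proof** Let $(\widehat\Theta,\Gamma,\Lambda)$ be a limit of WMVR-ADMM with parameter $\rho$. Steps 3 and 2 of that algorithm give $\Gamma=\widehat\Theta$ and $\Lambda=-G$. Step 1 and compactness of the orthogonal group give an ordered SVD

$$\rho\widehat\Theta+G=\sum_jb_j\widehat u_j\widehat v_j^\top\qquad\text{with}\qquad\rho\widehat\Theta=\sum_j(b_j-\lambda\omega_j)_+\widehat u_j\widehat v_j^\top.$$

Hence $G=\sum_j\min(b_j,\lambda\omega_j)\widehat u_j\widehat v_j^\top$ and $\widehat\Theta=G\sum_jh_j(\lambda\omega_j)^{-1}\widehat v_j\widehat v_j^\top$. If the weights come from the previous iterate $\widetilde\Theta$, then $\|G\|\le\lambda/\epsilon$, and Weyl's inequality gives

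$$\|\widehat\Theta-Gt(H)\|\le\epsilon^{-1}\|\widehat\Theta\|\,\|\widehat\Theta-\widetilde\Theta\|.$$

Passing to the limit proves the first claim.

For the logarithmic penalty, $F$ is continuous and coercive, so a minimizer exists. Lemma 1 gives the equation in (6). The bound on $G$ holds because the penalty is $(\lambda/\epsilon)$-Lipschitz in nuclear norm. □

The next lemma shows that a fixed point cannot miss a strong direction.

**Lemma 3** *Suppose that $\|S\|\le L$ and $U_r^\top SU_r\succeq\kappa I$, where $0<\kappa\le L$. Then every fixed point satisfies, for all $x$,*

$$\kappa\|H^\star x\|\le L\|Hx\|+\big(\lambda/\epsilon+\sqrt L\|\Xi\|+2L\theta_{r+1}\big)\|x\|.$$

**Proof** Write $\Theta^\star=\Theta_1+\Theta_2$, where $\Theta_1$ contains the first $r$ terms of the SVD. Then $\kappa\|\Theta_1x\|\le\|S\Theta_1x\|$ and $S\Theta_1=S\widehat\Theta+G-S^{1/2}\Xi-S\Theta_2$. Combine these with $\|H^\star x\|\le\|\Theta_1x\|+\theta_{r+1}\|x\|$. □

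## 3 | STATISTICAL PROPERTIES OF THE FIXED POINTS

Subsection 3.1 treats an arbitrary design. Subsection 3.2 gives the minimax rate under Gaussian design, and Subsection 3.3 gives the exact constant.

### 3.1 | Oracle Inequality under Arbitrary Design

Define $W(h)=h^2(\lambda I+h^2S)^{-1}$. This matrix increases with $h$. It satisfies $\|W(h)\|\le h^2/\lambda$ and $W(bh)\preceq b^2W(h)$ for $b\ge1$.

**Theorem 4** *Put $L=\lambda/\epsilon^2$. Suppose that $\|S\|\le L$, $\|\Xi\|\le\sqrt\lambda/6$, $\theta_{r+1}\le\epsilon$ and $U_r^\top SU_r\succeq\kappa I$, where $0<\kappa\le L$. Then every fixed point satisfies*

$$\|\Delta\|_F^2\le8\min\Big\{\|\Theta^\star\|_F^2,\ \frac{13L^2\lambda}{\kappa^2}\sum_lu_l^\top W(\theta_l)u_l\Big\}+168\sum_l\xi_l^\top W(\theta_l)\xi_l.\tag{9}$$

**Proof** We bound the two terms of (7) separately.

**Step 1 (bias).** Let $\mathsf b^2=\sum_j\|Q_{t_j}\Theta^\star\widehat v_j\|^2$. Clearly $\mathsf b^2\le\|\Theta^\star\|_F^2$. Lemma 3 gives $\|H^\star x\|\le(L/\kappa)(\|Hx\|+\frac{19}6\epsilon\|x\|)$, so $(H^\star)^2\preceq12(L/\kappa)^2(H^2+\epsilon^2I)$. Since $s_i\epsilon^2\le\lambda$,

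$$I+s_i(H^\star)^2/\lambda\preceq13(L/\kappa)^2(I+s_iH^2/\lambda).$$

Inversion reverses this order, and $t_j\ge h_j^2/\lambda$. Hence

$$\mathsf b^2\le\sum_ie_i^\top\Theta^\star(I+s_iH^2/\lambda)^{-1}\Theta^{\star\top}e_i\le\frac{13L^2}{\kappa^2}\sum_{i,l}\frac{\theta_l^2(e_i^\top u_l)^2}{1+s_i\theta_l^2/\lambda}.$$

Thus $\mathsf b^2$ is at most the minimum in (9).

**Step 2 (noise multiplier).** For $0\le s\le L$, put $x=h\sqrt{s/\lambda}$ and $y=(h+\epsilon)\sqrt{s/\lambda}\le x+1$. Then

$$\frac{t(h)\sqrt s}{1+t(h)s}=\frac h{\sqrt\lambda}\,\frac y{1+xy}\le\frac h{\sqrt\lambda}\,\frac{1+x}{1+x+x^2}\le\frac h{\sqrt{\lambda(1+x^2)}}.\tag{10}$$

So the second term of (7) has norm at most $\|W(h_j)^{1/2}\Xi\widehat v_j\|$. It vanishes if $h_j=0$.

**Step 3 (matching scales).** For $k\in\mathbb Z$, let $J_k=\{j:2^k\le h_j<2^{k+1}\}$. Let $P_k'$ project onto the span of the $v_l$ with $2^{k-1}\le\theta_l<2^{k+2}$. Then

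$$\mathsf v^2:=\sum_k\sum_{j\in J_k}\|W(h_j)^{1/2}\Xi P_k'\widehat v_j\|^2\le\sum_k\|W(2^{k+1})^{1/2}\Xi P_k'\|_F^2\le21\sum_l\xi_l^\top W(\theta_l)\xi_l.$$

Indeed, each $l$ with $\theta_l>0$ occurs for three values of $k$, and for these $2^{k+1}$ is at most $\theta_l$, $2\theta_l$ and $4\theta_l$.

**Step 4 (mismatched scales).** For $j\in J_k$, the eigenvalues of $H^\star$ on the range of $I-P_k'$ are at distance at least $h_j/2$ from $h_j$. Therefore

$$\|W(h_j)^{1/2}\Xi(I-P_k')\widehat v_j\|\le\tfrac16h_j\|(I-P_k')\widehat v_j\|\le\tfrac13\|(H-H^\star)\widehat v_j\|.$$

By (4), the root sum of squares of these terms is at most $\frac12\|\Delta\|_F$. We conclude that $\|\Delta\|_F\le\mathsf b+\mathsf v+\frac12\|\Delta\|_F$, so $\|\Delta\|_F^2\le8\mathsf b^2+8\mathsf v^2$. □

### 3.2 | Minimax Rate under Random Design

From now on, the rows of $X$ are i.i.d. $\mathcal N(0,\Sigma)$ with $K^{-1}I\preceq\Sigma\preceq I$. Write $S=\Sigma^{1/2}S_0\Sigma^{1/2}$ and $\varphi(t)=d_1^{-1}\mathbb E\operatorname{tr}(I+tS_0)^{-1}$. For a profile $a_1\ge\dots\ge a_p\ge0$, define

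$$\mathcal H(a)=\{\Theta:\sigma_l(\Theta)\le a_l\text{ for all }l\},\qquad\mathcal R(a)=\sum_la_l^2\,\varphi(a_l^2/\tau^2).\tag{11}$$

Since $t\varphi(t)$ is increasing, $\mathcal R$ increases in each coordinate.

If $n\ge2d_1+2$, Jensen's inequality and the inverse Wishart mean give $1/(1+t)\le\varphi(t)\le\min(1,2/t)$. Then $\mathcal R(a)\asymp\sum_l\min(a_l^2,\tau^2)$, the familiar rate. The square case is different.

**Lemma 5** *Let $n=d_1=d$, $\Sigma=I$ and $\varphi_0(t)=2/(1+\sqrt{1+4t})$. For every $t>0$, we have $\mathbb E(\operatorname{tr}Q_t-d\varphi_0(t))^2\le20$. In particular, $|\varphi(t)-\varphi_0(t)|\le5/d$.*

Consequently, if $n=d_1\ge10$ and $a_1\le\sigma d_1/10$, then

$$\mathcal R(a)\asymp\sum_l\min(a_l^2,\ \sigma a_l).\tag{12}$$

**Theorem 6** *For all $n,d_1,d_2$ and $a$,*

$$\inf_{\widetilde\Theta}\sup_{\Theta^\star\in\mathcal H(a)}\mathbb E\|\widetilde\Theta-\Theta^\star\|_F^2\ge c\,\mathcal R(a).$$

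*If $d_1\to\infty$ and $a$ has $o(d_1)$ non-zero entries, then $c$ can be replaced by $1-o(1)$.*

Lemma 5 and Theorem 6 are proved in the Appendix. The matching upper bound follows from Theorem 4.

**Theorem 7** *Set $\lambda=144\sigma^2(d_1+d_2)/n$ and $\epsilon=\sqrt\lambda/(2+\sqrt{d_1/n})$. Suppose that at most $n/2$ singular values of $\Theta^\star$ exceed $\epsilon$. There is an event $\mathcal E$ of probability at least $1-3e^{-\min(n,d_1)/250}$ such that*

$$\mathbb E\Big[1_{\mathcal E}\sup_{\text{fixed points}}\|\widehat\Theta-\Theta^\star\|_F^2\Big]\le CK^3\Big(1+\frac{d_2}{d_1}\Big)\mathcal R(\theta_1,\dots,\theta_p).$$

**Proof** Let $r$ count the singular values above $\epsilon$. Here $L=(2+\sqrt{d_1/n})^2$. Let $\mathcal E$ be the event that the hypotheses of Theorem 4 hold with $\kappa=1/(25K)$. The probability bound follows from (5), applied to $X$, $\Xi$ and $XU_r$.

From $I+tS\succeq\Sigma^{1/2}(I+tS_0)\Sigma^{1/2}$ and rotation invariance, $\mathbb EQ_t\preceq K\varphi(t)I$. As $t\varphi(t)$ is increasing and $\lambda\ge\tau^2$,

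$$\mathbb EW(h)\preceq K\frac{h^2}\lambda\varphi(h^2/\lambda)I\preceq K\frac{h^2}{\tau^2}\varphi(h^2/\tau^2)I.$$

Hence

$$\mathbb E\sum_l\xi_l^\top W(\theta_l)\xi_l\le K\mathcal R(\theta),\qquad\lambda\,\mathbb E\sum_lu_l^\top W(\theta_l)u_l\le144K(1+d_2/d_1)\mathcal R(\theta).$$

If $n\ge d_1/4$, then $L/\kappa\le400K$ and (9) gives the claim. If $n<d_1/4$, then $\varphi\ge3/4$, and we use $\|\Theta^\star\|_F^2\le\frac43\mathcal R(\theta)$ in (9) instead. □

We make two remarks.

1. On $\mathcal H(a)$, define the *capped loss* as $\min(\|\Delta\|_F^2,4\|a\|^2)$. Capping does not change the minimax risk, since any estimator can be projected onto the Frobenius ball of radius $\|a\|$. The complement of $\mathcal E$ adds at most $12\|a\|^2e^{-\min(n,d_1)/250}$ to the capped risk. Up to this term, Theorems 6 and 7 match when $K$ and $d_2/d_1$ are bounded.
2. By Theorem 6 and (12), no estimator attains the rate $\sigma^2r(d_1+d_2)/n$ uniformly over rank $r$ when $n=d_1$. The error bound of SLH therefore needs a sample size condition, such as the one used in its proof.

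### 3.3 | Exact Constant near the Interpolation Threshold

Consider the oracle that knows every $\theta_l$ and $v_l$ and fits a separate ridge regression in each direction:

$$\Theta^o=\sum_lt(\theta_l)Q_{t(\theta_l)}Bv_lv_l^\top.$$

**Theorem 8** *Let $\Sigma=I$, $d_2\le d_1$, $\lambda=\tau^2$ and $\epsilon=\beta\tau$, where $0<\beta\le1/100$. For every $\eta\in(0,1)$ there are $\delta,c,C>0$, depending only on $\eta$ and $\beta$, with the following property. If $|n/d_1-1|\le\delta$ and $r=\operatorname{rank}\Theta^\star\le\delta d_1$, then with probability at least $1-Ce^{-cd_1}$ every fixed point satisfies*

$$\|\widehat\Theta-\Theta^o\|_F\le\eta\|\Theta^o-\Theta^\star\|_F+C\tau\sqrt r.$$

The proof is in the Appendix.

**Corollary 9** *In the setting of Theorem 8, fix $\beta$ and let $d_1\to\infty$ with $n/d_1\to1$. Let $a$ have $r=o(d_1)$ non-zero entries, with $a_1/\tau\le d_1^{O(1)}$ and $\mathcal R(a)/(r\tau^2)\to\infty$. Then the minimax risk over $\mathcal H(a)$, and the worst-case capped risk of any measurable choice of fixed point, both equal $(1+o(1))\mathcal R(a)$.*

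*In particular, if $n=d_1$, $r=o(d_1)$, $a_1=o(\sigma d_1)$ and $\sum_la_l/(r\sigma)\to\infty$, then both equal*

$$(1+o(1))\,\sigma\sum_la_l.$$

**Proof** For $t=t(\theta_l)$ we have $\tau^2t=\theta_l(\theta_l+\epsilon)$, so

$$\mathbb E\|(\Theta^o-\Theta^\star)v_l\|^2=d_1^{-1}\mathbb E\operatorname{tr}\big[(\theta_l^2I+\tau^2t^2S)Q_t^2\big]\le\theta_l(\theta_l+\epsilon)\varphi(t)\le(\theta_l+\epsilon)^2\varphi(\theta_l^2/\tau^2).$$

Thus $(\mathbb E\|\Theta^o-\Theta^\star\|_F^2)^{1/2}\le\mathcal R(a)^{1/2}+\epsilon\sqrt r$ on $\mathcal H(a)$. Apply Theorem 8 with $\eta$ arbitrarily small. Its exceptional event contributes at most $4ra_1^2Ce^{-cd_1}=o(r\tau^2)$. Theorem 6 gives the lower bound. Finally, for $n=d_1$, Lemma 5 gives $\mathcal R(a)=\sigma\sum_la_l+O(r\sigma^2+\|a\|^2/d_1)$. □

## 4 | COMPARISON WITH OTHER PENALTIES

A non-increasing rule $\lambda\omega_j=w(\sigma_j(\widehat\Theta))$ corresponds to the criterion (8) with $\psi'=w$. We show that if $w$ is far from (3), then even the global minimizer is suboptimal.

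**Theorem 10** *Let $n=d_1=d\ge d_2$, $\Sigma=I$, $\sigma=1$ and $\Theta^\star=\theta uv^\top$, with unit vectors $u,v$. For a measurable estimator, put $\mathrm{Risk}=\mathbb E\min(\|\Delta\|_F^2,\theta^2)$.*

*(a) Let $\psi$ and $w$ be as in Lemma 1 and non-random, and let $\widehat\Theta$ minimize (8). If $C\le A\le\theta\le d/A$ and*

$$\theta\,w(2\theta)\ge A^2\qquad\text{or}\qquad\theta\,w(\theta/2)\le A^{-2},$$

*then $\mathrm{Risk}\ge cA\theta$.*

*(b) Let $\widehat\Theta$ minimize $\frac1{2n}\|Y-X\Theta\|_F^2+P(\Theta)$. Here $P$ is finite, convex and invariant under left and right orthogonal multiplication, and it may depend on the data and on $\Theta^\star$. If $C\le\theta\le\sqrt{d_2}/6$, then $\mathrm{Risk}\ge c\theta^{3/2}$.*

The proof is in the Appendix. The minimax risk is of order $\theta$ in both ranges, which has three consequences.

1. If a rule has risk $O(\theta)$ for all rank-one signals with $1\le\theta\le d$, then $w(h)\asymp1/h$ for $C'\le h\le d/C'$. This follows from (a) with $A$ a large constant.
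2. A fixed rule $w(h)=\lambda(h+\epsilon)^{-\gamma}$ with $\gamma\ge0$ and $\gamma\ne1$ loses a factor of order at least $\theta^{\min(|\gamma-1|/2,\,1)}$ when $1\ll\theta\le\sqrt d$.
3. If $w(\theta/2)=0$ and $C\le\theta\le\sqrt d$, we may take $A=\theta$. This gives the last row of the table in Subsection 1.1.

## 5 | CONCLUSION AND DISCUSSION

Near $n=d_1$, the weights must do more than select the rank. They must also supply the right ridge regularization in each retained direction. Inverse singular values do this at all scales at once, and any rate-optimal non-increasing rule agrees with them up to constants over the range in Section 4. Three questions remain open.

1. When $d_2\gg d_1$, Theorems 6 and 7 differ by a factor $d_2/d_1$. We do not know the best rule there.
2. Our upper bounds concern converged estimators. They do not cover a fixed number of weight updates, or signals with more than $n/2$ large singular values.
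3. Our tuning uses $\sigma$. We have not analyzed the cross-validation criterion of SLH.

## References

Araki, H. and Yamagami, S. (1981) An inequality for Hilbert–Schmidt norm. *Communications in Mathematical Physics*, **81**, 89–96.

Argyriou, A., Evgeniou, T. and Pontil, M. (2008) Convex multi-task feature learning. *Machine Learning*, **73**, 243–272.

Brown, P. J. and Zidek, J. V. (1980) Adaptive multivariate ridge regression. *Annals of Statistics*, **8**, 64–74.

Bunea, F., She, Y. and Wegkamp, M. H. (2011) Optimal selection of reduced rank estimators of high-dimensional matrices. *Annals of Statistics*, **39**, 1282–1309.

Candès, E. J., Wakin, M. B. and Boyd, S. P. (2008) Enhancing sparsity by reweighted $\ell_1$ minimization. *Journal of Fourier Analysis and Applications*, **14**, 877–905.

Chen, K., Dong, H. and Chan, K.-S. (2013) Reduced rank regression via adaptive nuclear norm penalization. *Biometrika*, **100**, 901–920.

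Davidson, K. R. and Szarek, S. J. (2001) Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 317–366.

Dicker, L. H. (2016) Ridge regression and asymptotic minimax estimation over spheres of growing dimension. *Bernoulli*, **22**, 1–37.

Efron, B. and Morris, C. (1972) Empirical Bayes on vector observations: an extension of Stein's method. *Biometrika*, **59**, 335–347.

Fan, J. and Li, R. (2001) Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association*, **96**, 1348–1360.

Fazel, M., Hindi, H. and Boyd, S. P. (2003) Log-det heuristic for matrix rank minimization with applications to Hankel and Euclidean distance matrices. In *Proceedings of the American Control Conference*.

Gill, R. D. and Levit, B. Y. (1995) Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, **1**, 59–79.

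Giraud, C. (2011) Low rank multivariate regression. *Electronic Journal of Statistics*, **5**, 775–799.

Gui, H., Han, J. and Gu, Q. (2016) Towards faster rates and oracle property for low-rank matrix estimation. In *Proceedings of the International Conference on Machine Learning*.

Hoerl, A. E. and Kennard, R. W. (1976) Ridge regression: iterative estimation of the biasing parameter. *Communications in Statistics*, **5**, 77–88.

Loh, P.-L. and Wainwright, M. J. (2015) Regularized M-estimators with nonconvexity: statistical and algorithmic theory for local optima. *Journal of Machine Learning Research*, **16**, 559–616.

Matsuda, T. (2022) Adapting to general quadratic loss via singular value shrinkage. arXiv:2205.13840.

Meckes, E. S. (2019) *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press.

Mukherjee, A. and Zhu, J. (2011) Reduced rank ridge regression and its kernel extensions. *Statistical Analysis and Data Mining*, **4**, 612–622.

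Negahban, S. and Wainwright, M. J. (2011) Estimation of (near) low-rank matrices with noise and high-dimensional scaling. *Annals of Statistics*, **39**, 1069–1097.

Pathak, R., Wainwright, M. J. and Xiao, L. (2024) Noisy recovery from random linear observations: sharp minimax rates under elliptical constraints. *Annals of Statistics*, **52**.

Suh, N., Lin, L.-H. and Huo, X. High-dimensional multivariate linear regression with weighted nuclear norm regularization. Manuscript.

Zhang, C.-H. (2010) Nearly unbiased variable selection under minimax concave penalty. *Annals of Statistics*, **38**, 894–942.

## 6 | APPENDIX

Lemma 5 and Theorems 6, 8 and 10 are proved in Sections 6.1 to 6.4, respectively.

### 6.1 | Proof of Lemma 5

Write $Q=Q_t$, $T=\operatorname{tr}Q$, $m=d\varphi_0(t)$ and $m'=m+d/t$. Since $t\varphi_0^2+\varphi_0=1$, we have

$$T^2-(d/t)(d-T)=(T-m)(T+m').$$

Let $\partial_{ki}$ denote differentiation in $X_{ki}$. Using $tSQ=I-Q$ and $n=d$, we compute

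$$\sum_{k,i}X_{ki}(XQ)_{ki}=\frac dt(d-T),\qquad\sum_{k,i}\partial_{ki}(XQ)_{ki}=T^2-\operatorname{tr}(Q-Q^2),$$

$$\sum_{k,i}(XQ)_{ki}\,\partial_{ki}T=-2\operatorname{tr}(Q^2-Q^3).$$

Put $y=|T-m|$. Gaussian integration by parts, applied to $(T-m)XQ$, gives

$$\mathbb E[y^2(T+m')]=\mathbb E\big[(T-m)\operatorname{tr}(Q-Q^2)+2\operatorname{tr}(Q^2-Q^3)\big]\le\mathbb E[(y+2)T].$$

As $y+2\le(y^2+5)/2$, it follows that $\mathbb E[y^2(T+m')]\le5\,\mathbb E(T+m')$. Moreover $(y+m')/2\le T+m'\le2(y+m')$. Increasing functions of $y$ are positively correlated, so

$$\mathbb Ey^2\cdot\mathbb E(y+m')\le\mathbb E[y^2(y+m')]\le20\,\mathbb E(y+m').\qquad\square$$

### 6.2 | Proof of Theorem 6

Let $r\ge1$ be the number of non-zero $a_l$. Put $b=\sqrt{d_1}+\sqrt r+d_1^{1/4}+1$ and $\delta=e^{-\sqrt{d_1}/2}$. Let $\phi$ be the standard Gaussian density on $\mathbb R^{d_1\times r}$, and let $\chi(Z)=\min\{1,(b-\|Z\|)_+\}$. The function $\chi$ is 1-Lipschitz. By (5), it equals $1$ outside a set of Gaussian measure at most $\delta$.

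Draw $Z$ from the density proportional to $\chi^2\phi$. Let $\Theta^\star$ be $b^{-1}Z\operatorname{diag}(a_1,\dots,a_r)$, padded with zero columns. Then $\Theta^\star\in\mathcal H(a)$. The total Fisher information of the density of $Z$ is

$$\frac{4\int\|\nabla(\chi\sqrt\phi)\|_F^2}{\int\chi^2\phi}\le\frac{(\sqrt{d_1r}+2\sqrt\delta)^2}{1-\delta}.$$

By symmetry, each entry contributes at most $I_0=(1+2\sqrt\delta)^2/(1-\delta)$.

Condition on $X$ and express the rows in the basis $(e_i)$, which leaves the prior unchanged. The prior density is Lipschitz and compactly supported, so the van Trees inequality (Gill and Levit, 1995) applies to each entry. It bounds the Bayes risk of entry $(i,l)$ below by the reciprocal of the sum of the data and prior informations. This is at least

$$\Big(\frac{ns_i}{\sigma^2}+\frac{b^2I_0}{a_l^2}\Big)^{-1}\ge\frac1{b^2I_0}\cdot\frac{a_l^2}{1+s_ia_l^2/\tau^2},$$

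where we used $b^2I_0\ge d_1$. Since $\Sigma\preceq I$, the ordered eigenvalues of $S$ are at most those of $S_0$. Summing and averaging over $X$ gives the lower bound $d_1\mathcal R(a)/(b^2I_0)$. The factor $d_1/(b^2I_0)$ is bounded below, and it tends to $1$ if $d_1\to\infty$ and $r=o(d_1)$. □

### 6.3 | Proof of Theorem 8

Write $d=d_1$ and rescale so that $\tau=\lambda=1$. Then $\epsilon=\beta$, and $\Xi$ has $\mathcal N(0,1/d)$ entries. Call an event *likely* if it fails with probability at most $Ce^{-cd}$. We may assume that $d$ is large.

By (5), for small $\delta$ it is likely that $\|S\|^{1/2}\le2.1$, $\|\Xi\|\le2.1$ and $U_r^\top SU_r\succeq I/2$.

Let $F_0$ be the Marchenko–Pastur distribution function with ratio one. It is continuous, and $\int(1+ts)^{-1}dF_0(s)=\varphi_0(t)$. Let $F_S$ be the empirical spectral distribution function of $S$. Fix $\alpha\in(0,0.01)$, to be chosen in Step 3. For $\delta\le\alpha$ small enough, it is likely that

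$$\sup_s|F_S(s)-F_0(s)|<\alpha/2.\tag{13}$$

This follows from the Marchenko–Pastur theorem and the bounded differences inequality at finitely many quantiles, since changing one row of $X$ moves $F_S$ by at most $2/d$.

**Step 1 (an identity).** Put $D=\widehat\Theta-\Theta^o$ and $G^o=B-S\Theta^o$. Then

$$G^ov_l=Q_{t(\theta_l)}Bv_l,\qquad G^oP_0=S^{1/2}\Xi P_0,\qquad\Theta^o=G^ot(H^\star).$$

Subtracting the last equation from (6), and using $G=G^o-SD$, gives

$$D+SD\,t(H)=G^o\big(t(H)-t(H^\star)\big).$$

Let $z_j=(H-H^\star)\widehat v_j$. Since $t(h)I-t(H^\star)=((h+\epsilon)I+H^\star)(hI-H^\star)$, we obtain

$$D\widehat v_j=N(h_j)P_0z_j+M(h_j)V_r^\top z_j,\tag{14}$$

where

$$N(h)=(h+\epsilon)Q_{t(h)}S^{1/2}\Xi,\qquad M(h)=hQ_{t(h)}S^{1/2}A_1+Q_{t(h)}A_2.$$

The $l$th columns of the $d\times r$ matrices $A_1$ and $A_2$ are, respectively,

$$Q_{t(\theta_l)}(\theta_lS^{1/2}u_l+\xi_l)\qquad\text{and}\qquad(\theta_l+\epsilon)Q_{t(\theta_l)}(\theta_lSu_l+S^{1/2}\xi_l).$$

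The functions $N$ and $M$ do not depend on the fixed point.

**Step 2 (it is likely that $\sup_h\|N(h)\|\le0.98$).** Let $f(x)=x/(1+x^2)\le1/2$. For $t=h^2$, differentiating $t\varphi_0^2+\varphi_0=1$ gives

$$\int f(h\sqrt s)^2dF_0(s)=-t\varphi_0'(t)=\frac{\varphi_0(1-\varphi_0)}{2-\varphi_0}\le3-2\sqrt2.$$

The integrand has total variation at most $1/2$. So (13) gives $\|f(hS^{1/2})\|_F\le0.42\sqrt d$ for all $h$. Condition on such an $S$. For each fixed $h$, (5) and $d_2\le d$ show that $\|f(hS^{1/2})\Xi\|\le0.925$ is likely.

If no $h\sqrt{s_i}$ lies in $[0.1,10]$, this norm is at most $0.21$. The remaining $h$ form a union of at most $d$ intervals of bounded length in $\log h$. Cover them by $O(d)$ points at mesh $0.005$ in $\log h$. Since $|xf'(x)|\le1/4$, a union bound shows that $\sup_h\|f(hS^{1/2})\Xi\|\le0.93$ is likely.

The eigenvalues of $(h+\epsilon)Q_{t(h)}S^{1/2}$ are $y/(1+xy)$, with $x=h\sqrt{s_i}$ and $y=x+\epsilon\sqrt{s_i}$. Each differs from $f(x)$ by at most $2.1\epsilon$. Hence $\sup_h\|N(h)\|\le0.93+2.1^2\epsilon\le0.98$.

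**Step 3 (bounds on $M$).** Condition on the eigenvalues of $S$ and work in its eigenbasis, which we may take to be Haar distributed. The entries of $A_1$ and of $A_2$ then have the form

$$c_{il}\widetilde U_{il}+c_{il}'\widetilde\Xi_{il}.$$

Here $\widetilde U$ is a uniform orthonormal $r$-frame, $\widetilde\Xi$ has i.i.d. $\mathcal N(0,1/d)$ entries, and the coefficients are fixed numbers in $[0,1]$. For the noise coefficient of $A_2$, this last fact follows from the end of Step 2.

For unit vectors $x,y$, the form $x^\top A_my$ is thus a sum of centered 1-Lipschitz functions of $\widetilde U$ and of $\widetilde\Xi$. By Gaussian concentration and concentration on the special orthogonal group (Meckes, 2019), it exceeds $z$ in absolute value with probability at most $Ce^{-cdz^2}$, with universal constants. A union bound over $1/4$-nets now shows that any prescribed $k$ rows of $A_m$ have operator norm $O(\sqrt{(k+r)/d})$, except with probability $O(e^{-k})$.

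Apply this to all rows, and to the $\lceil\alpha d\rceil$ rows with the smallest $s_i$. By (13), the other rows have $s_i\ge s_\alpha:=F_0^{-1}(\alpha/2)>0$. Also,

$$\frac{h\sqrt s}{1+t(h)s}\le\min\Big(\frac12,\frac1{h\sqrt s}\Big),\qquad\frac1{1+t(h)s}\le\min\Big(1,\frac1{h^2s}\Big).$$

It is therefore likely that, for a universal $C_1$ and all $h$,

$$\|M(h)\|\le C_1\min\Big\{1,\ \sqrt\alpha+\frac1{h\sqrt{s_\alpha}}+\frac1{h^2s_\alpha}\Big\}.$$

Choose $\alpha$, and then $h_0$, so that $\|M(h)\|\le\eta/200$ for $h\ge h_0$.

**Step 4 (conclusion).** Let $\widehat P$ project onto the span of the $\widehat v_j$ with $h_j<h_0$. Lemma 3, with $L=2.1^2$ and $\kappa=1/2$, gives $\|H^\star\widehat P\|\le C$. Therefore

$$\sum_{j:h_j<h_0}\|V_r^\top z_j\|^2=\|V_r^\top(H-H^\star)\widehat P\|_F^2\le Cr.$$

Since $\Theta^oP_0=0$, we also have $\sum_j\|P_0z_j\|^2=\|HP_0\|_F^2=\|DP_0\|_F^2\le\|D\|_F^2$. Inserting these bounds and (4) into (14) yields

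$$\|D\|_F\le0.98\|D\|_F+\frac{\sqrt2\,\eta}{200}\big(\|D\|_F+\|\Theta^o-\Theta^\star\|_F\big)+C\sqrt r.$$

Rearranging proves the theorem. □

### 6.4 | Proof of Theorem 10

Let $\mathcal G$ be the event $\|\Delta\|_F\le\theta/4$. Off $\mathcal G$ the loss is at least $\theta^2/16$, which dominates both claimed bounds. On $\mathcal G$, Weyl's inequality and $\|HP_0\|=\|\Delta P_0\|$ give

$$\tfrac34\theta\le h_1\le\tfrac54\theta,\qquad h_j\le\tfrac14\theta\ \ (j\ge2),\qquad\|P_0\widehat v_1\|\le\frac{4\|\Delta\|_F}{3\theta}\le\frac13.\tag{15}$$

We also need two trace bounds. For $x\ge0$,

$$\frac3{(1+x)^2}\ge\frac4{1+4x}-\frac1{1+x},\qquad\frac{3x}{(1+x)^2}\ge\frac1{1+x}-\frac1{1+4x}.$$

For $t\ge1$ we have $0.61\le\sqrt t\,\varphi_0(t)\le1$. By Lemma 5 and Chebyshev's inequality, with probability at least $0.99$ the traces of $Q_t$ and $Q_{4t}$ are within $64$ of $d\varphi_0(t)$ and $d\varphi_0(4t)$. Hence, for a small universal $c_0$ and each $t\in[1,c_0d^2]$, with probability at least $0.99$,

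$$\min\{\operatorname{tr}Q_t^2,\ \operatorname{tr}(tSQ_t^2)\}\ge\frac d{30\sqrt t}.\tag{16}$$

**Lemma 11** *Let $\theta\le d$ and $1\le\bar t\le c_0\theta^2$, with $c_0$ small enough. On an event of probability at least $1/20$, the following holds. Every $\widehat\Theta$ with $\|\Delta\|_F\le\theta/4$ and $\widehat\Theta\widehat v_1=tG\widehat v_1$ for some $t\in[0,\bar t]$ satisfies $\|\Delta\|_F^2\ge c\theta^2/\sqrt{\bar t}$.*

**Proof** Given the eigenvalues of $S$, the vector $u$ is uniform on the sphere in the eigenbasis. So $\|Q_{\bar t}u\|^2$ has conditional mean $\operatorname{tr}Q_{\bar t}^2/d$, and its second moment is at most three times the squared mean. The Paley–Zygmund inequality and (16) give $\|Q_{\bar t}u\|^2\ge1/(60\sqrt{\bar t})$ with probability at least $0.08$.

By Lemma 5,

$$\mathbb E\|\bar tQ_{\bar t}S^{1/2}\Xi v\|^2\le\bar t\varphi(\bar t)\le2\sqrt{\bar t}.$$

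This squared norm is therefore at most $200\sqrt{\bar t}$ with probability at least $0.99$. Also $\|\Xi\|\le3$ with probability at least $0.99$. Work on the intersection of these three events.

Identity (7) holds for $j=1$ with $t$ in place of $t_1$. The norm $\|Q_tu\|$ decreases in $t$, the norm $\|tQ_tS^{1/2}\Xi v\|$ increases in $t$, and $\|tQ_tS^{1/2}\|\le\sqrt t/2\le\theta/2$. Splitting $\widehat v_1$ along $v$ and using (15), we get

$$\|\Delta\|_F\ge0.9\,\theta\,(60\sqrt{\bar t})^{-1/2}-(200\sqrt{\bar t})^{1/2}-2\|\Delta\|_F.$$

For $c_0\le10^{-6}$, this gives $3\|\Delta\|_F\ge0.1\,\theta\,\bar t^{-1/4}$. □

**Part (a), large weights.** Suppose that $\theta w(2\theta)\ge A^2$. On $\mathcal G$, Lemma 1 gives $\widehat\Theta\widehat v_1=tG\widehat v_1$ with $t=h_1/w(h_1)\le2\theta^2/A^2$. Lemma 11 with $\bar t=2\theta^2/A^2$ gives $\mathrm{Risk}\ge cA\theta$.

**Part (a), small weights.** Suppose that $\theta w(\theta/2)\le A^{-2}$, and put $t=c_0(A\theta)^2\in[1,c_0d^2]$. On $\mathcal G$ we have $\mu=w(h_1)/h_1\le2/(A\theta)^2\le1/t$.

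Condition on $X$. It is almost surely invertible, so $B$ determines $Y$. The coordinates of $B$, in the basis $(e_i)$ on the left and an orthonormal basis containing $v$ on the right, are independent Gaussians. Fix all of them except $y=e_i^\top Bv$. This coordinate has variance $s_i/d$, and hence density at most $\frac12\sqrt{d/s_i}$.

The function $\Phi(y)=-\min F$ is finite and convex, and $g(y)=e_i^\top\widehat\Theta v$ is a subgradient. Thus $g$ is non-decreasing and $\Phi$ is a primitive of $g$. Suppose that $\mathcal G$ holds at $y$. Evaluate the criterion for $y+z$ at $\widehat\Theta+\gamma e_i\widehat v_1^\top$. Lemma 1 and (15) give

$$\Phi(y+z)-\Phi(y)-zg(y)\ge\max_\gamma\Big\{z\gamma\langle\widehat v_1,v\rangle-\frac{\gamma^2}2(s_i+\mu)\Big\}\ge\frac{m_iz^2}2,\qquad m_i=\frac1{2(s_i+1/t)}.$$

So $g'(y)\ge m_i$ for almost every such $y$.

The set where $|e_i^\top\Delta v|\le b$ is an interval, on which $\int g'\le2b$. Its intersection with $\mathcal G$ therefore has Lebesgue measure at most $2b/m_i$. Taking $b_i=\frac14m_i\sqrt{s_i/d}$, we obtain

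$$\mathbb P\big(\mathcal G,\ |e_i^\top\Delta v|\le b_i\mid X\big)\le1/4.$$

If $\mathbb P(\mathcal G\mid X)<1/2$, the conditional risk is at least $\theta^2/32$. Otherwise it is at least

$$\frac14\sum_ib_i^2=\frac t{256d}\operatorname{tr}(tSQ_t^2).$$

By (16), $\mathrm{Risk}\ge c\min(\theta^2,\sqrt t)\ge c'A\theta$.

**Part (b).** Optimality gives $G\in\partial P(\widehat\Theta)$. Invariance of $P$ then gives $\langle G,O_1\widehat\Theta O_2\rangle\le\langle G,\widehat\Theta\rangle$ for all orthogonal $O_1,O_2$. So equality holds in von Neumann's trace inequality, and $G$ and $\widehat\Theta$ have a common ordered SVD. On $\mathcal G$ the singular value $h_1$ is simple, so

$$\|G\|\,\widehat\Theta\widehat v_1=h_1G\widehat v_1.$$

The variable $\|S^{1/2}\Xi\|_F^2/d_2$ has mean $1$ and variance $O(1/d)$. As $d$ is large, with probability at least $0.99$ we have both $\|S^{1/2}\Xi\|_F\ge0.9\sqrt{d_2}$ and $\|S\|\le9$. Since $G=S^{1/2}\Xi-S\Delta$, on $\mathcal G$ this implies

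$$\sqrt{d_2}\,\|G\|\ge\|G\|_F\ge0.9\sqrt{d_2}-\tfrac94\theta\ge\tfrac12\sqrt{d_2}.$$

Hence $h_1/\|G\|\le3\theta$, and Lemma 11 with $\bar t=3\theta$ gives $\mathrm{Risk}\ge c\theta^{3/2}$. □
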